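# Which Languages Guarantee Rationalizability?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every finitely specified game in the basic language of belief has a rationalizable strategy [6]. We ask which richer languages share this property, working with countable type structures and at least two players. We answer the question for languages that are *finite-state* and *closed under updates*. Such a language has the property if and only if each of its formulas depends, on finite structures, on boundedly many orders of belief. If it is also qualitative and has the finite model property, it must therefore be the basic language. Neither of the two main hypotheses can be dropped. Without closure under updates, and with three players, it is undecidable whether adding one connective built from common belief preserves the property, and no largest language has it.

## Categories and Subject Descriptors

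F.4.1 [**Mathematical Logic and Formal Languages**]: Mathematical Logic—*modal logic*; J.4 [**Social and Behavioral Sciences**]: Economics

## 1. INTRODUCTION

In the *language-based games* of Bjorndahl, Halpern, and Pass [6], a player may care about whatever some underlying language can say. Their main language, $\mathcal L_B$, speaks of strategies and finitely nested beliefs, and yields a coarse form of psychological game theory [8]. They prove that an $\mathcal L_B$-game has a rationalizable strategy whenever its utilities depend on finitely many formulas. They also describe a "deeply surprising proposal", in which utility depends on infinitely many formulas and nothing is rationalizable.

Existence is known under several conditions on a single game: a compactness condition [6], continuity [2], and "preservation of rationality at infinity", which Jagau and Perea [9] use to weaken continuity. These conditions are sufficient, but they do not locate a boundary. Since the language is the parameter of the theory, it is natural to look for the boundary among languages. Say that a language *guarantees rationalizability* if all of its finitely specified games have rationalizable strategies. How much can be added to $\mathcal L_B$ before the guarantee is lost? Even a modest addition can be too much.

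*Example 1. Counting on a proposal.* Bob can propose ($p$) or keep quiet ($q$). Alice *counts on* a proposal if she is sure that he will propose. She also counts on one if she is sure that he will either propose or be sure that she counts on it. Nothing else qualifies, so this state of mind is the least solution $\theta$ of
$$\theta\leftrightarrow B_A(p\vee B_B\theta).$$
Bob hopes to surprise her. With $\psi=B_B\theta$, his payoffs are as follows.

| | $p$ | $q$ |
|---|---|---|
| $\psi$ | 0 | 1 |
| $\neg\psi$ | 1 | 0 |

**Table 1: A proposal game.**

Suppose that Bob is rational at every state. Then $p\vee B_B\theta$ holds everywhere, so Alice always counts on a proposal. Consequently Bob never proposes. But if he never proposes, the least solution $\theta$ is false everywhere. No strategy is rationalizable. □

We show that this example is, in a precise sense, the general case. We consider languages with two properties. A language is *finite-state* if each formula can be evaluated by sorting players into finitely many categories that the language can name, where a player's category is determined by her strategy and her beliefs about the categories of the others. Common belief, common $\rho$-belief, and the modal $\mu$-calculus all fit this description. A language is *closed under updates* if it can say what would be true after the players revised their strategies in response to private cues.

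We make three contributions, all for countable type structures.

First, a finite-state, update-closed language guarantees rationalizability exactly when all of its formulas have finite depth on finite structures (Theorem 1). Otherwise it contains a game with the payoffs of Table 1 and no rationalizable strategy.

Second, among such languages that are qualitative and have the finite model property, $\mathcal L_B$ is the only one with the guarantee (Theorem 2). The existence theorem of [6] thus characterizes the language in which it was proved.

Third, both main hypotheses are needed. To each finite monoid presentation we attach a three-player connective built from common belief. Adding it to $\mathcal L_B$ preserves the guarantee if and only if the monoid satisfies no equation $vw=v$ with $w$ a nonempty word (Theorem 3). Without closure under updates, the guarantee is therefore undecidable for three players (Theorem 4).

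That finite depth suffices for existence is essentially known [6; 9]; the converse is the new part of Theorem 1. Finite depth is also central to the modal Lindström theorems of de Rijke [16], who assumes it, and van Benthem [3], who derives it from compactness. We derive it from a requirement on games. Example 1 and the last step of our main proof are forms of Yablo's paradox [17]. Rabern, Rabern, and Macauley [14] study the patterns of reference that permit such paradoxes, and Karimi [10] adapts Yablo's argument to show that belief models are incomplete. Our task is to extract a paradox from an arbitrary finite-state formula of unbounded depth.

Section 2 gives the definitions, Section 3 illustrates them, and Section 4 proves the theorems.

## 2. FOUNDATIONS

### 2.1 Structures and languages

Fix $n\ge2$ players. A **game form** $\Gamma$ gives each player $i$ a finite nonempty strategy set $\Sigma_i$, and $\Sigma=\prod_i\Sigma_i$. A **structure** $T$ for $\Gamma$ gives each player a nonempty countable set $T_i$ of *types*. Each $t\in T_i$ has a strategy $s(t)\in\Sigma_i$ and a belief $\beta(t)\in\Delta(T_{-i})$. A *state* is a profile of types. A *substructure* consists of nonempty sets of types whose beliefs are supported within those sets.

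These are the countable discrete $\Gamma$-structures of [6] in product form: the type of $i$ at a state records her strategy and her probability measure there. Countability lets us ignore measurability.

A **morphism** $h:T\to T'$ maps types to types of the same player, with $s(h(t))=s(t)$ and $\beta(h(t))=h_*\beta(t)$. Here $h_*$ denotes the image of a measure under $h$, applied coordinatewise. A **formula** over $\Gamma$ assigns a truth value to each state of each structure, invariantly under morphisms. We identify equivalent formulas. An *$i$-formula* is one whose truth depends only on the type of player $i$.

The formula $play_i(\sigma)$ says that $i$ plays $\sigma$. A *step of player $i$* leads from a state $(t_i,t_{-i})$ to any $(t_i,t'_{-i})$ with $t'_{-i}$ in the support of $\beta(t_i)$. The formula $B_i\varphi$ says that $\varphi$ holds after every step of $i$. Common belief, $CB\varphi$, says that $\varphi$ holds after every nonempty sequence of steps.

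A **language** $\mathcal L$ assigns to each game form a set of formulas that contains every $play_i(\sigma)$ and is closed under $\neg$, $\wedge$, and each $B_i$. The smallest language is $\mathcal L_B$.

### 2.2 Games and rationalizability

A **finitely specified $\mathcal L$-game** is a game form with utility functions $u_i$ determined by the truth values of finitely many formulas of $\mathcal L$. All games below are finitely specified.

To evaluate deviations, enlarge $T$ to $T^+$ by adding, for each $t\in T_i$ and $\sigma\in\Sigma_i$, a type $t^\sigma$ with strategy $\sigma$ and belief $\beta(t)$. No type gives the new types positive probability. Type $t$ is **rational** if $s(t)$ maximizes
$$\sigma\mapsto\sum_{t_{-i}}\beta(t)(t_{-i})\,u_i(t^\sigma,t_{-i}).$$
For $\mathcal L_B$ this is the definition in [6], because replacing $t$ by $t^\sigma$ preserves all the formulas called $i$-independent there. Let $RAT$ say that all players are rational. A strategy $\sigma\in\Sigma_i$ is **rationalizable** if $play_i(\sigma)\wedge CB(RAT)$ is satisfiable.

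For a state $\omega$, let $T\langle\omega\rangle$ be the substructure of types that occur in states reachable from $\omega$ in one or more steps.

PROPOSITION 1. *A game has a rationalizable strategy if and only if there is a structure in which every type is rational.*

PROOF. If every type is rational, $CB(RAT)$ holds everywhere. Conversely, if it holds at $\omega$, all types of $T\langle\omega\rangle$ are rational in $T$. They remain rational in the substructure, since the inclusion extends to a morphism $T\langle\omega\rangle^+\to T^+$. □

### 2.3 Depth, categories, and updates

For types of the same player, possibly in different structures, write $t\equiv_0t'$ if they play the same strategy. Write $t\equiv_{r+1}t'$ if they play the same strategy and their beliefs give equal probability to every profile of $\equiv_r$-classes. Each relation refines the previous one.

A formula has **depth at most $r$ on finite structures** if it agrees at any two states of finite structures that are coordinatewise $\equiv_r$-related. Boolean operations preserve this bound, and $B_i$ raises it by at most one.

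A **classification** $\tau$ consists of finite sets $C_i$ of *categories* and an $i$-formula $\chi_c$ for each $c\in C_i$. Every type $t$ of player $i$ must satisfy exactly one of these formulas, and we write $\tau(t)$ for its category. We also require functions $f_i:\Sigma_i\times\Delta(C_{-i})\to C_i$ such that, in every structure,
$$\tau(t)=f_i\big(s(t),\tau_*\beta(t)\big). \tag{1}$$
No regularity is asked of $f_i$. A formula is *determined by* $\tau$ if its truth depends only on the profile of categories. A language is **finite-state** if each of its formulas is determined by a classification whose formulas $\chi_c$ belong to the language.

An **update** $U$ from $\Gamma'$ to $\Gamma$ gives each player a finite nonempty set $E_i$ of *cues*. To each $e\in E_i$ and $\sigma\in\Sigma'_i$ it assigns a revised strategy $out(e,\sigma)\in\Sigma_i$ and a conjecture $next(e,\sigma)\in\Delta(E_{-i})$ about the others' cues. It turns a structure $T$ for $\Gamma'$ into a structure $T\otimes U$ for $\Gamma$, with type sets $T_i\times E_i$ and
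$$s(t,e)=out(e,s(t)),\qquad \beta(t,e)=\beta(t)\times next(e,s(t)).$$
This is a simple case of the product update of dynamic epistemic logic [1], with factual change [4] and probabilities [5].

For a cue profile $\vec e$, the formula $[U,\vec e\,]\varphi$ holds at $(t_i)_i$ if $\varphi$ holds at $(t_i,e_i)_i$. A language is **closed under updates** if it contains $[U,\vec e\,]\varphi$ whenever it contains $\varphi$.

Induction on $r$ shows that $t\equiv_rt'$ implies $(t,e)\equiv_r(t',e)$, so updates do not increase depth. The language $\mathcal L_B$ is closed under updates. Indeed, $[U,\vec e\,]$ commutes with the Boolean connectives and turns atoms into disjunctions of atoms, and
$$[U,\vec e\,]B_i\varphi\;\leftrightarrow\;\bigvee_\sigma\Big(play_i(\sigma)\wedge\bigwedge_{e'\in\operatorname{supp}next(e_i,\sigma)}B_i[U,(e_i,e')]\varphi\Big).$$

Let $\langle F\rangle$ be the least update-closed language containing a set $F$ of formulas.

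PROPOSITION 2. *Suppose that each member of $F$ is determined by a classification whose formulas lie in $\langle F\rangle$. Then $\langle F\rangle$ is finite-state.*

PROOF. We use induction on formulas. For an atom, classify types by strategy. For Boolean combinations, take products of classifications.

Now let $\tau$ determine $\varphi$. For $B_i\varphi$, refine the categories of player $i$ by the truth value of $B_i\varphi$. That value is determined by $\tau(t)$ and $\tau_*\beta(t)$, so (1) persists. For $[U,\vec e\,]\varphi$, classify $t\in T_i$ by the vector $(\tau(t,e))_{e\in E_i}$. These categories are defined by conjunctions of updates of the $\chi_c$. Applying (1) in $T\otimes U$ computes the vector from $s(t)$ and the distribution of the opponents' vectors. □

## 3. EXAMPLES

The first two examples show that familiar infinitary notions are finite-state. By Proposition 2, each generates a language to which Theorem 1 applies. The third example lies outside the scope of that theorem.

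*Example 2. Approximate common belief.* Fix $\rho\in(0,1]$, and let $B_i^\rho\varphi$ say that $i$ gives $\varphi$ probability at least $\rho$. The argument given for $B_i$ shows that this operator preserves the finite-state property. Common $\rho$-belief in $\varphi$ [11] is the greatest event $Y$ with $Y\subseteq\bigcap_iB_i^\rho(\varphi\wedge Y)$. Put $Y_i=B_i^\rho(\varphi\wedge Y)$, so that $Y=\bigcap_iY_i$. We claim that
$$Y_i=B_i^\rho\Big(\varphi\wedge\bigwedge_{j\ne i}Y_j\Big).$$
The right side, call it $Y_i'$, contains $Y_i$. The event $Y_i'\cap\bigcap_{j\neq i}Y_j$ contains $Y$ and satisfies the defining inclusion, so it equals $Y$. Since $Y_i'$ depends only on the type of $i$, this gives $Y_i'\subseteq Y_i$.

Adding the truth value of $Y_i$ to the category of each player $i$ therefore refines a classification for $\varphi$ into one for $Y$. □

*Example 3. Fixed-point languages.* The modal $\mu$-calculus adds least and greatest fixed points to $\mathcal L_B$; see [7]. Write sentences in negation normal form, using $P_i=\neg B_i\neg$. Call a finite set $F$ of sentences *closed* if it contains the immediate subformulas of its Boolean and modal members and the one-step unfoldings of its fixed-point members. Every sentence lies in such a set.

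Classify a type of player $i$ by its strategy and by which members of $F$ beginning with $B_i$ or $P_i$ it satisfies. We check that this is a classification and that it determines every member of $F$.

Truth is decided by the evaluation game [7], a determined parity game whose positions pair a member of $F$ with a state. Making some positions terminal, each awarded to its original winner, changes no winners, because a winning strategy stays in its winning region.

If play stops at every modal sentence, the game at a state depends only on its profile of categories. So the categories determine every member of $F$. Next, start from a modal sentence of player $i$ at type $t$, and stop at the modal sentences of the other players. Up to duplication of positions, this game depends only on $s(t)$ and the set of category profiles in the support of $\beta(t)$. This proves (1). □

*Example 4. A sparse surprise.* Take Alice and Bob as in Example 1, and put $k_1=2$ and $k_{j+1}=2^{k_j^2}$. Let $\varphi_j\in\mathcal L_B$ say that the nearest state at which Bob proposes is exactly $k_j$ steps away. Let $\varphi^*=\bigvee_j\varphi_j$. This formula looks arbitrarily far up the belief hierarchy, but only at widely separated heights. We shall see that $\langle\{\varphi^*\}\rangle$ nevertheless guarantees rationalizability. □

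## 4. EXISTENCE OF RATIONALIZABLE STRATEGIES

### 4.1 Finite depth

We begin with a version of the known existence results [6; 9]. We include a proof because the size bound is needed below.

PROPOSITION 3. *If the formulas specifying a game have depth at most $d$ on finite structures, then there is a structure with at most $|\Sigma|^{d+1}$ types per player in which every type is rational.*

PROOF. A periodic sequence $(\sigma^m)$ of strategy profiles defines a *cyclic structure*. The types of each player are the residues $m$ modulo the period. Type $m$ of player $i$ plays $\sigma^m_i$ and is sure that every opponent has type $m+1$.

By induction, the $\equiv_r$-class of type $m$, or of a deviation from it, is determined by its own strategy and by $\sigma^{m+1},\dots,\sigma^{m+r}$. Its payoffs from all deviations are therefore determined by $\sigma^{m+1},\dots,\sigma^{m+d+1}$. Choose $b:\Sigma^{d+1}\to\Sigma$ selecting a best response for each player. The map
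$$(\sigma^1,\dots,\sigma^{d+1})\mapsto\big(b(\sigma^1,\dots,\sigma^{d+1}),\sigma^1,\dots,\sigma^d\big)$$
has a cycle of length at most $|\Sigma|^{d+1}$. It yields a periodic sequence with $\sigma^m=b(\sigma^{m+1},\dots,\sigma^{m+d+1})$ for all $m$. In the corresponding structure every type is rational. □

Closure under updates alone does not yield a converse.

PROPOSITION 4. *The two-player language $\langle\{\varphi^*\}\rangle$ guarantees rationalizability, although $\varphi^*$ does not have finite depth on finite structures.*

PROOF. Consider the cyclic structure of period $k_j+1$ in which Bob proposes only at type $k_j$. Its state $(0,0)$ satisfies $\varphi^*$. That state agrees to order $k_j-1$ with the one-state structure in which Bob keeps quiet, where $\varphi^*$ fails. So $\varphi^*$ has no finite depth.

Given a game, replace $\varphi^*$ by $\varphi_1\vee\dots\vee\varphi_j$ throughout its specification. The new formulas have depth at most $k_j+c$, with $c$ independent of $j$. Let $T$ be the structure that Proposition 3 supplies for the new game.

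Payoffs involve $\varphi^*$ only in structures obtained from $T^+$ by the finitely many updates in the specification. These have $O(|\Sigma|^{2k_j})$ states, which is less than $k_{j+1}$ for large $j$. In such structures $\varphi^*$ agrees with its replacement. Thus every type of $T$ is rational in the original game. □

### 4.2 The characterization

Equation (1) is only a local constraint, and a structure may admit solutions other than the true assignment of categories. We show that unbounded depth always produces a false solution on some finite structure.

PROPOSITION 5. *Let $\tau$ be a classification, and let $D=\sum_i\binom{|C_i|}{2}$. Either every formula determined by $\tau$ has depth at most $D$ on finite structures, or there are a finite structure $A$ and an assignment $a$ of categories to its types such that:*

(i) *$a(x)=f_i(s(x),a_*\beta(x))$ for every player $i$ and every $x\in A_i$;*

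(ii) *each value of $a$ is the category of a type in some finite structure;*

(iii) *$a(x)\ne\tau(x)$ for some $x$.*

PROOF. Let $K_i^r$ be the set of pairs $(\tau(t),\tau(t'))$, where $t\equiv_rt'$ are types of player $i$ in finite structures. These relations are symmetric and decrease with $r$, and their diagonal parts do not change. So for some $r\le D$ we have $K_i^r=K_i^{r+1}$ for all $i$. If every $K_i^r$ is diagonal, the first alternative holds.

Otherwise put $A_i=K_i^r$. For each $x\in A_i$, choose types $t\equiv_{r+1}t'$ in finite structures with $x=(\tau(t),\tau(t'))$. Set $s(x)=s(t)=s(t')$.

The measures $\beta(t)$ and $\beta(t')$ agree on profiles of $\equiv_r$-classes. They therefore have a coupling supported on pairs $(t_{-i},t'_{-i})$ with $t_j\equiv_rt_j'$ for all $j\ne i$. Let $\beta(x)$ be the image of this coupling under
$$(t_{-i},t'_{-i})\mapsto\big((\tau(t_j),\tau(t_j'))\big)_{j\ne i}\in A_{-i}.$$
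This defines a finite structure $A$.

Let $a_1$ and $a_2$ be the two coordinate projections from $A_i$ to $C_i$. Since $(a_1)_*\beta(x)=\tau_*\beta(t)$, equation (1) for $t$ gives (i) for $a_1$. The same argument with $t'$ gives (i) for $a_2$. Both satisfy (ii). They differ at an off-diagonal pair, so at least one satisfies (iii). □

Let $\Gamma_0$ be the game form in which player 1 has the single strategy $q$ and every other player has strategies $p$ and $q$. A **proposal game** in $\mathcal L$ is given by a $j$-formula $\theta_j$ of $\mathcal L$ over $\Gamma_0$ for each player $j$. Player 1 has constant utility. Each player $i\ge2$ is paid according to Table 1, with $\psi$ taken to be
$$\psi_i=B_i\bigwedge_{j\ne i}\theta_j.$$
This formula depends only on the belief of $i$, which a deviation leaves unchanged. So a type of player $i\ge2$ is rational if and only if it plays $q$ when $\psi_i$ holds and $p$ when $\psi_i$ fails.

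THEOREM 1. *For a finite-state language $\mathcal L$ that is closed under updates, the following are equivalent:*

(a) *$\mathcal L$ guarantees rationalizability;*

(b) *every proposal game in $\mathcal L$ has a rationalizable strategy;*

(c) *every formula of $\mathcal L$ has finite depth on finite structures.*

*When these hold, a formula determined by a classification in $\mathcal L$ has depth at most $\sum_i\binom{|C_i|}2$ on finite structures.*

PROOF. Propositions 1 and 3 show that (c) implies (a), and (a) clearly implies (b). For the rest, let $\tau$ be a classification in $\mathcal L$ for which the second alternative of Proposition 5 holds. It suffices to construct a proposal game with no rationalizable strategy.

*The update.* By (ii), a finite disjoint union of finite structures gives a finite structure $W$ containing, for each type $x$ of $A$, a type $w_x$ of the same player with $\tau(w_x)=a(x)$. Define an update $U$ from $\Gamma_0$, with cue sets $E_i=A_i\sqcup W_i$, by
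$$(out,next)(e,\sigma)=\begin{cases}(s(e),\beta(e))&\text{if }e\in W_i,\text{ or if }e\in A_i\text{ and }\sigma=q,\\ (s(w_e),\beta(w_e))&\text{if }e\in A_i\text{ and }\sigma=p.\end{cases}$$
Informally, the update follows $A$ along a chain of beliefs until someone proposes. At that point it switches to a type of $W$ that really has the category claimed by $a$.

Let $T$ be any structure for $\Gamma_0$. Call $t\in T_i$ *settled* if, in $T\otimes U$,
$$\tau(t,x)=a(x)\quad\text{for all }x\in A_i.$$
Being settled is expressed by an $i$-formula $\theta_i$ of $\mathcal L$, namely the conjunction over $x\in A_i$ of $[U,\vec e\,]\chi_{a(x)}$, where $\vec e$ is any cue profile with $e_i=x$. We establish three facts.

(F1) *A type that plays $p$ is settled.* The sets $T_j\times W_j$ form a substructure of $T\otimes U$, and projection onto $W$ is a morphism. Hence $\tau(t,w_x)=\tau(w_x)=a(x)$. If $t$ plays $p$, then $(t,x)$ and $(t,w_x)$ have the same strategy and the same belief. By (1), they have the same category.

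(F2) *A type that plays $q$ and is sure that all its opponents are settled is itself settled.* For such a type $t$, the type $(t,x)$ plays $s(x)$ and has belief $\beta(t)\times\beta(x)$. On the support of this belief, each opposing type $(t_j,x_j)$ has category $a(x_j)$. By (1) and (i),
$$\tau(t,x)=f_i(s(x),a_*\beta(x))=a(x).$$

(F3) *If every type of $T$ plays $q$, then some type is not settled.* In this case the sets $T_j\times A_j$ form a substructure of $T\otimes U$, and projection onto $A$ is a morphism. Thus $\tau(t,x)=\tau(x)$ for all $t$ and $x$, and (iii) applies.

*The game.* Consider the proposal game given by the formulas $\theta_j$, and suppose that every type of $T$ is rational. A type of a player $i\ge2$ either plays $p$, or plays $q$ and satisfies $\psi_i$. By (F1) and (F2), it is settled in both cases. Every type of player 1 plays $q$ and faces only settled opponents, so it too is settled.

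Each $\psi_i$ therefore holds everywhere, and rationality requires every type to play $q$. This contradicts (F3). By Proposition 1, the game has no rationalizable strategy. □

### 4.3 Maximality of the basic language

Theorem 1 allows formulas to depend on numerical probabilities. Call a formula **qualitative** if it is invariant under all type maps $h$ that preserve strategies and carry the support of each $\beta(t)$ onto the support of $\beta(h(t))$. These maps induce bisimulations, so every $\mu$-calculus sentence is qualitative. A language has the **finite model property** if each satisfiable formula is satisfiable in a finite structure.

PROPOSITION 6. *A qualitative formula of depth at most $r$ on finite structures agrees, on finite structures, with an $\mathcal L_B$-formula of modal depth at most $r$.*

PROOF. Let $\sim_0$ be $\equiv_0$. Write $t\sim_{k+1}t'$ if the two types play the same strategy and their supports meet the same profiles of $\sim_k$-classes. By induction, there are finitely many $\sim_k$-classes, and each is defined in $\mathcal L_B$ with modal depth at most $k$.

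Given a finite structure, form a new one with types $(t,k)$ for $0\le k\le r$, where $(t,k)$ plays $s(t)$. Type $(t,0)$ has belief $\beta(t)$, placed on level 0. The belief of $(t,k+1)$ is generated in two stages. First choose uniformly a profile of $\sim_k$-classes meeting the support of $\beta(t)$. Then choose uniformly a member of the support with that profile, and place it on level $k$.

Projection to the original structure preserves strategies and supports, so it preserves the formula. By induction, $t\sim_kt'$ implies $(t,k)\equiv_k(t',k)$, even when $t$ and $t'$ come from different structures. Hence, on finite structures, the formula depends only on the profile of $\sim_r$-classes. Take the disjunction of the profiles at which it is true. □

THEOREM 2. *Let $\mathcal L$ be a finite-state, update-closed language of qualitative formulas, with the finite model property. Then $\mathcal L$ guarantees rationalizability if and only if $\mathcal L=\mathcal L_B$.*

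PROOF. Suppose that $\mathcal L$ has the guarantee. By Theorem 1 and Proposition 6, each $\varphi\in\mathcal L$ agrees on finite structures with some $\varphi'\in\mathcal L_B$. The finite model property, applied to $\neg(\varphi\leftrightarrow\varphi')$, shows that they agree everywhere. The converse follows from Proposition 3. □

For the $\mu$-calculus the criterion is effective. The decision procedure below is a counterpart, for our structures, of Otto's result [12] that equivalence to a basic modal formula is decidable.

COROLLARY 1. *Let $F$ be a finite closed set of $\mu$-calculus sentences, as in Example 3. Then $\langle F\rangle$ guarantees rationalizability if and only if every member of $F$ is equivalent to an $\mathcal L_B$-formula. Given $F$, it is decidable whether this holds.*

PROOF. We first check that the $\mu$-calculus has the finite model property and decidable satisfiability over our structures. Unravel a structure from a state into a countable tree whose levels alternate between profiles and types. The children of a type are the profiles in its support, and the children of a profile are the types it lists. Conversely, any tree of this shape defines a structure once positive probabilities are supplied.

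Each profile node, together with its parent if it has one, represents a state, and steps between these states are definable in the tree. So the truth of a sentence at the root is expressible in monadic second-order logic. Code the tree in the binary tree. By Rabin's theorems [15], satisfiability of monadic second-order sentences there is decidable, and a satisfiable sentence has a model with finitely many distinct subtrees. Identifying types with isomorphic subtrees gives a finite structure and preserves qualitative formulas.

Now $\langle F\rangle$ is finite-state by Proposition 2 and Example 3. If it has the guarantee, then Theorem 1, Proposition 6, and the finite model property make each member of $F$ equivalent to an $\mathcal L_B$-formula of modal depth at most a bound computable from $F$. Up to equivalence there are finitely many such formulas, and we can list and test them. Conversely, if $F\subseteq\mathcal L_B$, then $\langle F\rangle=\mathcal L_B$. □

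### 4.4 Languages not closed under updates

Without closure under updates, no effective criterion is possible, even inside the language of common belief. Throughout this section there are three players.

A *presentation* $R$ consists of an alphabet $\{x_1,\dots,x_m\}$ and finitely many equations between nonempty words. Let $M$ be the monoid it presents. Say that $R$ **has a loop** if $vw=v$ in $M$ for some word $v$ and some nonempty word $w$.

We represent letters by chains of beliefs. Put
$$[x_k]\varphi=B_1\underbrace{B_2B_3B_2\cdots}_{k\text{ operators}}B_1\varphi,$$
and extend this to words by composition, with the empty word acting as the identity. Define
$$\alpha_R(\varphi)=\bigwedge_{k=1}^m\big([x_k]\varphi\vee[x_k]\neg B_1\varphi\big)\;\wedge\bigwedge_{(y=y')\in R}\big([y]\varphi\leftrightarrow[y']\varphi\big),\qquad Q_R\varphi=CB\,\alpha_R(\varphi).$$
Note that $\alpha_R(\varphi)$ is a 1-formula.

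Let $\mathcal L_R$ be the least language closed under the connective $Q_R$. Its formulas are $\mu$-calculus sentences, and unfolding $Q_R$ stays within $\mathcal L_R$. By Example 3 and the proof of Corollary 1, it satisfies every hypothesis of Theorem 2 except possibly closure under updates.

THEOREM 3. *For three players, $\mathcal L_R$ guarantees rationalizability if and only if $R$ has no loop.*

PROOF. Suppose first that $R$ has no loop, and fix an $\mathcal L_R$-game. We choose beliefs first and strategies afterwards. Let $T_1=M$ and $T_2=T_3=M\times\{1,2,\dots\}$. Type $g$ of player 1 is sure that both opponents have type $(g,1)$. Type $(g,k)$ of player 2 or 3 is sure that the other of these two players has type $(g,k+1)$, and that player 1 has type $gx_{\min(k,m)}$.

For a nonempty word $y$, the formula $[y]\varphi$ holds at $g$, or at a deviation from $g$, exactly when $B_1\varphi$ holds at $gy$. Hence $\alpha_R(\varphi)$ and $Q_R\varphi$ hold throughout $T^+$, for every $\varphi$ and every assignment of strategies. On these structures we may replace each outermost occurrence of $Q_R\varphi$ in the game by *true*, leaving formulas of $\mathcal L_B$.

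Draw an edge from each type to the opposing types it is sure of. A cycle would have to pass through a type $g$ of player 1, and would give $gw=g$ with $w$ nonempty. So the graph is acyclic. The best responses of a type depend only on the strategies of finitely many types reachable from it by nonempty paths.

Any finite set of types can thus be made rational. Assign strategies arbitrarily outside the set, and then treat each member after all the members reachable from it. The rationality of one type is a closed condition in the compact space of strategy assignments. Some assignment therefore makes every type rational. (This is the compactness argument for locally finite acyclic reference graphs; cf. [14].)

Now suppose that $vw=v$ in $M$, with $w$ nonempty. Fix a derivation $v=v_0,v_1,\dots,v_l=vw$ in which each step replaces one side of an equation by the other. Let $S$ be the finite set of suffixes of these words, including the empty word.

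Give player 1 the strategies $p$ and $q$, and give the others one strategy each. Write $p$ also for $play_1(p)$, and put $\zeta=\bigwedge_{z\in S}Q_R([z]p)$. Player 1 receives 1 if
$$p\leftrightarrow\big([x_1]\zeta\wedge\neg[w]p\big) \tag{2}$$
holds, and 0 otherwise. The right side depends only on her belief about the others. So she is rational exactly when (2) holds. Suppose that it holds throughout a structure $T$.

If no type plays $p$, then every $[z]p$ is false everywhere. It follows that every $\alpha_R([z]p)$, and hence $\zeta$, is true everywhere. This contradicts (2).

Otherwise (2) shows that $\zeta$ holds at some state $\omega$. Pass to $T\langle\omega\rangle$. There every $\alpha_R([z]p)$ with $z\in S$ holds everywhere, and so does $\zeta$. Three families of equivalences are then valid in this substructure.

- By (2), $[w]p\leftrightarrow\neg p$.
- For $z\in S$, we have $[z]\neg p\leftrightarrow\neg[z]p$. This follows by induction on the length of $z$ from the first conjunct of $\alpha_R$, since each $[z]p$ is a 1-formula and supports are nonempty.
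- For $j<l$, we have $[v_j]p\leftrightarrow[v_{j+1}]p$. Indeed, write the two words as $y_0yz$ and $y_0y'z$, with $y=y'$ an equation of $R$. The second conjunct of $\alpha_R([z]p)$ gives $[yz]p\leftrightarrow[y'z]p$, and we prefix $[y_0]$ to both sides.

Thus $[v]p$ is equivalent to $[v][w]p$, then to $[v]\neg p$, and finally to $\neg[v]p$. This is impossible, and Proposition 1 completes the proof. □

The positive half of this theorem is not a consequence of the conditions in [6; 9]. Suppose that player 1 wants to play $p$ exactly when $[x_1]Q_Rp$ fails. Then $p$ is irrational in the structure where it is always played. That structure can be matched to any finite order by a finite one in which $p$ is rational: let a sufficiently remote type of player 2 be unsure of her strategy. So rationality is not preserved at infinity. The same structures show that $Q_Rp$ has no finite depth on finite structures. Taking $R$ without loops, we see that Theorems 1 and 2 both fail without closure under updates.

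THEOREM 4. *For three players, it is undecidable, given $R$, whether $\mathcal L_R$ guarantees rationalizability. Moreover, there are two languages of this form that each have the guarantee, while no language containing both has it.*

PROOF. Fix a finitely presented semigroup, on an alphabet $X$, whose word problem is undecidable [13]. Given nonempty words $y_1,y_2$ over $X$, add letters $\mathsf z,\mathsf c,\mathsf d$, and let $R$ consist of:

(R1) the original equations, with each shorter side padded by copies of $\mathsf z$ to equal length;

(R2) $x\mathsf z=\mathsf zx$ for $x\in X$;

(R3) $\mathsf{zd}=\mathsf d$;

(R4) $\mathsf cy_1\mathsf d=\mathsf cy_2\mathsf{dz}$.

Suppose that $y_1=y_2$ in the original semigroup. Equations (R2) and (R3) create and remove copies of $\mathsf z$ anywhere between $\mathsf c$ and $\mathsf d$, so (R1) simulates the original derivation. Hence $\mathsf cy_2\mathsf d=\mathsf cy_1\mathsf d=\mathsf cy_2\mathsf{dz}$, which is a loop.

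Suppose instead that $y_1\ne y_2$. For a word $v$ without $\mathsf d$, let $\lambda(v)$ be its length. Otherwise write $v=v'\mathsf dv''$ with no $\mathsf d$ in $v''$, and put $\lambda(v)=|v''|+\iota$. Here $\iota=1$ if $v'$ ends in $\mathsf c$ followed by a word over $X\cup\{\mathsf z\}$ that equals $y_1$ in the original semigroup once its copies of $\mathsf z$ are erased. In all other cases $\iota=0$.

Equations (R1)–(R3) preserve both summands, as does (R4) when applied at any $\mathsf d$ but the last. Applied from left to right at the last $\mathsf d$, equation (R4) changes $\iota$ from 1 to 0 and lengthens $v''$ by one. So $\lambda$ is invariant, as is the number of occurrences of $\mathsf d$. If $vw=v$, then $w$ contains no $\mathsf d$, and $\lambda(vw)=\lambda(v)+|w|$ forces $w$ to be empty. Thus $R$ has a loop if and only if $y_1=y_2$, and Theorem 3 gives undecidability.

For the second claim, use the alphabet $\{x_1,x_2\}$, and let $R=\{x_1=x_2x_2\}$ and $R'=\{x_2=x_1x_1\}$. Each presentation preserves a positive weighting of the letters, so neither has a loop. Together they give the loop $x_1=x_1^4$. For $\varphi\in\mathcal L_B$, any language containing $\mathcal L_R$ and $\mathcal L_{R'}$ contains $Q_R\varphi\wedge Q_{R'}\varphi$, which is $Q_{R\cup R'}\varphi$. It therefore contains the game (2) for $R\cup R'$. □

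The third player is what gives belief chains distinguishable directions in this construction. We do not know whether undecidability persists for qualitative two-player languages.
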